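# Fairness in Learning: Nonstochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Kearns, Morgenstern and Roth call a bandit algorithm fair if it never favors a worse arm over a better one, and they achieve regret $\tilde O(\sqrt{k^3T})$ with $k$ stochastic arms. We ask what the same requirement costs when rewards are arbitrary and an arm's merit is its track record, the total reward it has produced so far, observed or not. Up to factors polylogarithmic in $T$, the minimax regret turns out to be
$$\min\left\{T,\;\; kT^{2/3},\;\; \sqrt{2^kT}\right\}.$$

We first give a fair algorithm with regret $\tilde O(kT^{2/3})$, based on a convex form of chained confidence intervals. We then prove the lower bound, which shows that fairness has a price exponential in the number of arms, even without contexts or noise. Finally, we show that $\sqrt T$ regret is attainable for every fixed $k$, with the optimal base of the exponential. This last algorithm pays for fairness out of the profits it makes by betting on arms that recover.

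## 1 Introduction

Many allocation decisions are repeated among the same candidates. An agency awards contracts to a pool of suppliers, or a platform routes jobs to its workers. The candidates change over time, often in ways that no statistical model anticipates, and the decision maker sees only how the chosen candidate performs.

Joseph et al. (2016a) proposed a simple standard for such decisions: nobody should get a better chance than someone who is at least as good, even while the decision maker is still learning. In their work, quality is either constant or a fixed function of a context. In this paper we bring their standard to the *nonstochastic* bandit problem (Auer et al., 2002), in which the rewards of the $k$ arms over $T$ rounds are arbitrary. Without a fairness constraint, this problem is no harder than the stochastic one: both have minimax regret of order $\sqrt{kT}$. We ask whether the same is true for fair algorithms.

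### 1.1 Fairness and Track Records

With arbitrary rewards the past says nothing about which arm is better today, so an algorithm that had to respect today's ranking could do no better than uniform play. The definition of regret suggests a replacement. Regret ranks arms by their cumulative reward, and we do the same. We call an algorithm fair if, with high probability, it favors one arm over another only when the first has the better *record* so far.

When the reward distributions are constant, this is the definition of Joseph et al. It is also costless when all rewards are visible, since exponential weights already orders its probabilities by cumulative reward.

Bandit feedback creates a difficulty that is absent from the stochastic problem: errors in an estimated record are permanent. No later sample reveals what an arm would have paid while it was being ignored. If a neglected arm climbs back into contention, a fair algorithm must treat it as equal to every arm that it might have overtaken.

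### 1.2 Our Results

We determine the minimax regret of fair algorithms for all $k$ and $T$, up to factors polylogarithmic in $T$.

In Section 3 we give a fair algorithm with regret $\tilde O(kT^{2/3})$. It follows the leader, subject to a penalty on the Gini index of its distribution over arms. The penalty gives arms with similar estimates exactly equal probabilities. It thus plays the role of chaining in Joseph et al., in a form that can be analyzed on arbitrary sequences.

In Section 4 we show that every fair algorithm has regret $\Omega(\min\{\sqrt{2^kT},T^{2/3}\})$ on some fixed, noiseless sequence of rewards. For $k\ge\log_2^2T$ the bound improves to $\tilde\Omega(\min\{kT^{2/3},T\})$. The exponential has a simple source. Suppose a neglected arm rises while another arm sinks from the top at the same speed. A fair algorithm cannot favor the rising arm until the two meet halfway, so it earns nothing from the rise. Each additional arm therefore lets the adversary halve a deficit for free.

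In Section 5 we show that the adversary can do essentially no better. After an arm recovers from a deficit $D$, some fair strategy must have had the chance to gain about $D/2^k$ on the leader. Our second algorithm collects enough of this gain to cover the uncertainty that the arm brings back. Its regret is $\tilde O(k^4\sqrt{2^kT})$.

Thus, with $k=\alpha\log_2T$ arms, the optimal fair regret is
$$T^{\min\{(1+\alpha)/2,\;2/3\}+o(1)}.$$
For the same number of arms it is $T^{1/2+o(1)}$ if we either drop fairness or assume stochastic rewards.

### 1.3 Other Related Work

Joseph et al. (2016b) extend the original definition to more general linear problems, and Zhang and Wang (2026) study attacks on fair contextual algorithms. The closest work is that of Shaarad and Dukkipati (2020). They combine chaining with uniform exploration to be fair with respect to the *current* means, assuming a known bound on how slowly those means drift. We know of no earlier result for this kind of fairness under unrestricted rewards.

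Other notions of fair play prescribe selection probabilities as a function of merit (Liu et al., 2017; Wang et al., 2021), or guarantee every arm a minimum rate (Chen et al., 2020). *Mean-based* algorithms (Braverman et al., 2018; Durmann and Kleber, 2026) are also constrained by cumulative rewards. They must rarely play an arm that is far behind, whereas our constraint allows uniform play but restricts every pair of arms, however close.

Several of our tools are borrowed. We use the estimates of Auer et al. (2002) and a standard analysis by smoothed potentials (see Abernethy et al., 2015). Pairwise absolute penalties are known in regression to fuse coefficients (Bondell and Reich, 2008; She, 2010). Bubeck and Slivkins (2012) monitor discarded arms at a decreasing rate, and Auer and Chiang (2016) explicitly offset later losses with negative regret. Strategies that profit from a trend while risking almost nothing appear in Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Our bets use the cumulative sum statistic of Page (1954).

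## 2 Preliminaries

There are $k\ge2$ arms and a known horizon $T\ge2$. In round $t$, an adversary chooses for each arm $i$ a distribution on $[0,1]$ with mean $\mu_i^t$, possibly depending on the past. The algorithm draws an arm $i_t$ and observes a reward $r^t$ from that arm's distribution. We write $\pi_i^t$ for the probability that it chooses $i$, given the history of its choices and observations.

The **record** of arm $i$ before round $t$ is $G_i^t=\sum_{\tau<t}\mu_i^\tau$. The **regret** is $\max_iG_i^{T+1}-\sum_tr^t$.

**Definition 1 ($\delta$-fair).** An algorithm is $\delta$-fair if, against every adversary, with probability at least $1-\delta$ the following holds for all rounds $t$ and arms $a,b$:
$$\pi_a^t>\pi_b^t\quad\text{only if}\quad G_a^t>G_b^t.$$

**Remark 1.** If the distributions are constant then $G_i^t=(t-1)\mu_i$, and for $t\geq2$ we recover Definition 2 of Joseph et al. (2016a). Our upper bounds hold in the general model above. Our lower bounds use only *fixed sequences*, in which every distribution is a point mass chosen in advance.

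For $x\in\mathbb R^k$, let $x_{(1)}\ge\dots\ge x_{(k)}$ be its sorted coordinates. The **deficit** of arm $i$ is $\Delta_i(x)=x_{(1)}-x_i$. We also write
$$A_j(x)=\frac1j\sum_{a\le j}x_{(a)},\qquad B_j(x)=j\,\big(A_1(x)-A_j(x)\big).$$
Thus $A_j$ is the average of the top $j$ arms and $B_j$ is their total deficit.

### 2.1 Estimating Records

Let $h_t=r^t/\pi^t_{i_t}$, and let $\hat r^t$ be the vector with $h_t$ in coordinate $i_t$ and zero elsewhere. Then $\langle\pi^t,\hat r^t\rangle=r^t$. We estimate $G^t$ by $x^t=\sum_{\tau<t}\hat r^\tau$ and abbreviate $\Delta_i^t=\Delta_i(x^t)$. Define
$$\Lambda=\ln\frac{2kT}{\delta},\qquad v_i^t=\max\Big\{1,\;\max_{\tau<t}\frac1{\pi_i^\tau}\Big\},\qquad u_i^t=3\sqrt{v_i^tT\Lambda}.$$

**Lemma 1.** *With probability at least $1-\delta$, we have $|x_i^t-G_i^t|\le u_i^t$ for all $i$ and all $t\le T+1$ such that $u_i^t\le T$.*

We call this the *good event*. The proof is in Appendix A. Our algorithms keep $u_i^t\le T$, so on the good event
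$$x_i^t\le2T\qquad\text{and}\qquad\sum_th_t=\sum_ix_i^{T+1}\le2kT.\tag{1}$$

## 3 Fair Nonstochastic Bandits: An Algorithm

A fair algorithm must give equal probability to arms that it cannot separate. We enforce this through a regularizer. For a distribution $p$ over arms, let
$$\Gamma(p)=\sum_{a<b}|p_a-p_b|+\tfrac12\|p\|_2^2,$$
and note that $0\le\Gamma(p)\le k$. Let $P_j$ be the set of distributions with all probabilities at most $1/j$. For a scale $s>0$, define
$$\Phi_{j,s}(x)=\max_{p\in P_j}\ \langle p,x\rangle-s\,\Gamma(p),$$
and let $q_{j,s}(x)$ be the unique maximizer, which can be computed by convex quadratic programming. Informally, $q_{j,s}$ follows the top $j$ arms while ignoring differences smaller than $s$. This section needs only $j=1$.

**Lemma 2.** *Write $\Phi=\Phi_{j,s}$ and $q=q_{j,s}(x)$.*

*(a) $A_j(x)-ks\le\Phi(x)\le A_j(x)$.*

*(b) If $q_a>q_b$, then $x_a-x_b\ge2s$. In particular, $q_a\ge1/k$ whenever $\Delta_a(x)<2s$.*

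*(c) If $q_a>0$, then $\Delta_a(x)\le B_j(x)+2ks$.*

*(d) If $y$ is obtained from $x$ by adding $h\ge0$ to coordinate $i$, then*
$$0\le\Phi(y)-\Phi(x)-hq_i\le\frac{h^2}{2s}.$$
*The middle quantity is zero if $q_{j,s}(y)_i=0$.*

The proof is in Appendix A. Our first algorithm adds uniform exploration to $q_{1,s}$.

> **FairGini**$(\delta,T)$
> 1. Set $\gamma=k(\Lambda/T)^{1/3}$ and $s=4T^{2/3}\Lambda^{1/3}$.
> 2. If $\gamma>1/2$, play uniformly in every round.
> 3. Otherwise, in round $t$ play $\pi_i^t=(1-\gamma)\,q_{1,s}(x^t)_i+\gamma/k$.

**Theorem 1.** *FairGini is $\delta$-fair. With probability at least $1-\delta$, its regret is at most $8kT^{2/3}\Lambda^{1/3}$.*

*Proof.* If $\gamma>1/2$, uniform play is fair and has regret at most $T<2\gamma T$, which is within the bound. Otherwise $s\le T$ and $1/\pi_i^t\le(T/\Lambda)^{1/3}$, so $u_i^t\le3s/4$. Assume the good event.

If $\pi_a^t>\pi_b^t$, Lemma 2(b) gives $x_a^t-x_b^t\ge2s>u_a^t+u_b^t$. Hence $G_a^t>G_b^t$, and the algorithm is fair.

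By (1), $\sum_th_t^2/(2s)\le(T/\Lambda)^{1/3}kT/s\le ks/16$. Parts (d) and (a) of Lemma 2 then give
$$\sum_t\langle q_{1,s}(x^t),\hat r^t\rangle\ \ge\ A_1(x^{T+1})-\tfrac{17}{16}ks\ \ge\ \max_iG_i^{T+1}-\tfrac32ks.$$
The algorithm earns at least $1-\gamma$ times the left side. Its regret is therefore at most $\gamma T+\frac32ks\le2ks$. ∎

## 4 Fair Nonstochastic Bandits: A Lower Bound

We now show that FairGini is nearly optimal when there are many arms, and that any $\sqrt T$ bound must be exponential in $k$.

**Theorem 2.** *There is a constant $c>0$ with the following property. If $\delta\le1/\sqrt T$, then every $\delta$-fair algorithm has expected regret at least*
$$c\,\min\{\sqrt{2^kT},\;T^{2/3}\}$$
*on some fixed sequence. If also $k\ge\log_2^2T$, then it has expected regret at least*
$$c\,\min\{kT^{2/3},\;T\}/\log_2^2T$$
*on some fixed sequence.*

The range of $\delta$ is the one that Joseph et al. (2016a) use for their regret bound. The construction has four phases.

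1. Some *hidden* arms fall far behind. Sampling them is costly, so their records become uncertain.
2. They recover most of the deficit, screened by teams of sinking arms that stop a fair algorithm from profiting.
3. They recover the small remainder, and we concede this profit to the algorithm.
4. They fall behind again, in a chain whose links are too short to resolve. As in the lower bound of Joseph et al., the algorithm must then play the whole chain uniformly.

Let $n=2\lfloor T/6\rfloor$. Take integers $J\ge0$ and $\ell,g\ge1$, put $m=\ell g$, and suppose that
$$1+m(J+1)\le k,\qquad 2^J\le n^{1/3},\qquad m\le\frac{T^{1/3}}{16},\qquad\text{and either } m=1\text{ or }\ell2^{-g}\le\tfrac14.\tag{2}$$
Set
$$d=\Big\lfloor\frac{\sqrt{2^Jn}}{512}\Big\rfloor,\qquad U=8d,\qquad D=2^Jd,\qquad N=\frac{n^2}{512\,U^2},$$
and suppose that $d\ge\sqrt T$. These choices give
$$D\le\frac n{512},\qquad U\le\frac{n^{2/3}}{64},\qquad N\le\frac n8,\qquad\frac{ND}{n}\ge U.\tag{3}$$

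**Definition 2 (Distribution over sequences).** There is one *leader*, there are $m$ *hidden* arms, and there are $J$ *teams* of $m$ arms each. Every reward not specified below is zero.

- *Phase 1 ($n$ rounds).* The leader and all teams pay $\frac12+\frac Dn$. Each hidden arm independently pays 1 on a uniformly random set of exactly $n/2$ rounds.
- *Phase 2 (stages $j=1,\dots,J$).* Stage $j$ lasts $D/2^{j-1}$ rounds. The hidden arms pay 1, team $j$ pays 0, and the leader and the other teams pay $\frac12$.
- *Phase 3 ($d$ rounds).* The hidden arms pay 1.
- *Phase 4 ($\ell U$ rounds).* The hidden arms are split, independently and uniformly at random, into *rungs* $1,\dots,\ell$ of $g$ arms each. The leader alone forms rung 0. Arms on rung $\rho$ pay $1-\rho/\ell$.

The phases take at most $n+2D+\ell U\le T$ rounds. The hidden arms trail the leader by $D$ after Phase 1, and by $D/2^j$ after stage $j$. They are level with it after Phase 3.

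Fix a $\delta$-fair algorithm with $\delta\le1/\sqrt T$. Call a hidden arm *neglected* if it is played at most $N$ times in Phase 1. Let $W$ be the event that at least $m/2$ hidden arms are not neglected. The *loss* in a phase is the leader's reward minus the algorithm's. The next two lemmas are proved in Appendix B.

**Lemma 3.** *The expected loss in Phase 1 is at least $\Pr[W]\,\ell U/2-m\sqrt T$.*

For a hidden arm $b$, let $E_b$ be the event that $b$ is neglected and that, in some round of Phase 4, an arm on the preceding rung has higher probability than $b$.

**Lemma 4.** *$\Pr[E_b]\le2\delta^{3/4}$.*

We now add up the four phases.

**Lemma 5.** *The expected regret is at least $\ell\,(d-2g\sqrt T)$.*

*Proof.* At the start of stage $j$, team $j$ is level with the leader and the hidden arms trail by $D/2^{j-1}$. The distance between them shrinks by 1 per round, so the team stays ahead until the stage ends. On a fair run, the team therefore has at least as much total probability as the hidden arms, and the algorithm's conditional expected reward is at most $\frac12$. The expected loss in Phase 2 is thus at least $-\delta T\ge-\sqrt T$.

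The loss in Phase 3 is at least $-d$.

The loss in Phase 4 is never negative. Suppose that the run is fair, that no $E_b$ occurs, and that every rung $\rho\ge1$ contains a neglected arm. By fairness, the probability of an arm is constant on each rung and nonincreasing in $\rho$. The neglected arms prevent it from decreasing. So the leader and all hidden arms have equal probability. The average loss per round on these arms is
$$\frac{g(\ell+1)/2}{g\ell+1}\ge\frac12,$$
and every other arm loses 1. Such a run contributes at least $\ell U/2$ to the expected loss.

It remains to bound the chance of such a run. An unfair run has probability at most $\delta\le\frac18$. By Lemma 4 and (2), some $E_b$ occurs with probability at most $2m\delta^{3/4}\le\frac18$. Outside $W$, more than half of the hidden arms are neglected. If $m=1$, the only rung then contains a neglected arm. Otherwise, since the rungs are independent of Phase 1, some rung lacks one with probability at most $\ell2^{-g}\le\frac14$.

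Hence the expected loss in Phase 4 is at least $(\frac12-\Pr[W])\,\ell U/2$. With Lemma 3, the total is at least
$$\frac{\ell U}4-d-(m+1)\sqrt T\ \ge\ \ell d-2m\sqrt T.\qquad∎$$

*Proof of Theorem 2.* Every algorithm, fair or not, has expected regret at least $\frac1{20}\min\{\sqrt{kT},T\}$ on some fixed sequence (Auer et al., 2002, Theorem 5.1). We may therefore assume that $k$ and $T$ exceed any given constant.

For the first bound, take $\ell=g=1$ and $J=\min\{k-2,\lfloor\frac13\log_2n\rfloor\}$. Then (2) holds, $d\ge4\sqrt T$, and $d=\Theta(\min\{\sqrt{2^kT},T^{2/3}\})$. Lemma 5 gives expected regret at least $d/2$.

For the second bound, take
$$J=\lfloor\tfrac13\log_2n\rfloor,\qquad g=\lceil\log_2T\rceil,\qquad\ell=\Big\lfloor\frac{\min\{k-1,\,T^{1/3}\}}{g(J+1)}\Big\rfloor.$$
Since $k\ge\log_2^2T$ and $T$ is large, $\ell\ge1$ and (2) holds. Now $d=\Theta(T^{2/3})$ exceeds $4g\sqrt T$, so Lemma 5 gives at least $\ell d/2$.

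In each case, some fixed sequence in the support attains the bound. ∎

**Remark 2.** The exponential bound relies on neither long chains nor ties. With $m=1$, Phase 4 needs only that the hidden arm is played at least as often as the leader. The comparisons of records in Phase 2 and in the proof of Lemma 4 are strict. So the first bound holds even if arms with equal records may be treated unequally.

## 5 Comebacks Pay for Fairness

In the lower bound, each team halved a deficit at no profit to the algorithm. In this section we show that no sequence does essentially better, and that a fair algorithm can collect the profit that remains.

**Theorem 3.** *FairComeback, defined below, is $\delta$-fair. With probability at least $1-\delta$, its regret is*
$$O\!\left(k^4\,(\log T)^{3/2}\sqrt{2^k\,T\Lambda}\right).$$

We begin with a deterministic fact. A large comeback forces the total deficit of some group of top arms to fall, and a fall in $B_j$ is a period in which the top $j$ arms outperform the leader.

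**Lemma 6.** *Let $\theta>0$ and $\epsilon=1/(4k)$. Let $x^1,\dots,x^t$ be vectors, each obtained from the previous one by raising a single coordinate by at most $\epsilon\theta$. Suppose that arm $i$ has deficit at least $2^k\theta$ at some time, and at most $\epsilon\theta$ at time $t$. Then there are $j$ and $\tau<\tau'\le t$ such that*
$$B_j(x^\tau)\ge\theta\qquad\text{and}\qquad B_j(x^{\tau'})\le(1-\epsilon)B_j(x^\tau).$$

*Proof.* Suppose there are no such $j,\tau,\tau'$. Define the rank of $i$ as one plus the number of arms strictly ahead of it. Let $t_0$ be a time at which its deficit is at least $2^k\theta$, and let $j_0$ be its rank then. Let $j_1$ be the smaller of $j_0$ and its rank at time $t$.

For $j_1\le j\le j_0$, let $t_j$ be the first time from $t_0$ onward at which the rank is at most $j$. Put $\beta_j=B_j(x^{t_j})$. Then $t_{j+1}\le t_j\le t$ and $\beta_{j_0}\ge2^k\theta$.

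Fix $j<j_0$. The step that leads to time $t_j$ raises arm $i$, and at least $j$ arms were ahead of it before that step. At time $t_j$, therefore, both $x_{(j)}$ and $x_{(j+1)}$ lie between the old and new values of $x_i$. The $(j+1)$st smallest deficit exceeds the $j$th by at most $\epsilon\theta$, and the $j$th is at most $B_j$. Hence
$$B_{j+1}(x^{t_j})\le2\beta_j+\epsilon\theta.$$
If $\beta_{j+1}\ge\theta$, our supposition makes the left side at least $(1-\epsilon)\beta_{j+1}$, and so
$$\beta_j\ge\frac{1-2\epsilon}2\,\beta_{j+1}.$$
Since $\left(\frac{1-2\epsilon}2\right)^{k-1}\ge2^{-k}$, induction gives $\beta_j\ge\theta$ for every $j$ from $j_0$ down to $j_1$.

Our supposition now gives $B_{j_1}(x^t)\ge(1-\epsilon)\theta$. But at time $t$ each of the top $j_1$ arms has deficit at most that of $i$, so $B_{j_1}(x^t)\le k\epsilon\theta=\theta/4$. This is a contradiction. ∎

The algorithm has three parts. It follows the leader at the finest scale $\sigma_t$ that its confidence intervals allow. It explores each arm at a rate inversely proportional to the arm's deficit. Finally, for each $j$ and each scale, it bets that the top $j$ arms will outperform the leader. A bet's stake starts at zero and grows only as the bet succeeds. The parameters are
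$$L=\lceil\log_2T\rceil,\qquad Q=400k^4L,\qquad K=16\cdot2^kkQ,\qquad w=6\sqrt{kKT\Lambda}.$$
The *scales* are the numbers $w,2w,4w,\dots$ that do not exceed $2T$. The target of a bet at scale $s$ is $H_s=20k^2Ls$.

> **FairComeback**$(\delta,T)$
>
> If $w>T$, or as soon as some $x_i^t>2T$, play uniformly for all remaining rounds.
>
> Set $\sigma_0=w$, and set $Z_{j,s}=0$ for every $j\in[k]$ and scale $s$. In round $t$:
> 1. Let $\sigma_t$ be the smallest scale $s\ge\sigma_{t-1}$ such that $u_i^t\le\frac12\max\{s,\Delta_i^t/Q\}$ for all $i$.
> 2. For each scale $s$, let $p_s^t=q_{1,\max\{s,\sigma_t\}}(x^t)$. Write $p^t=p_w^t$.
> 3. Call $(j,s)$ *open* if $s\ge\sigma_t$ and $B_j(x^t)\le Qs/2$. Set $Z_{j,s}=0$ for every pair that is not open.
> 4. Play
> $$\pi^t=p^t+\sum_s\frac w{4s}\,(p_s^t-p^t)+\sum_{j,s}\frac{Z_{j,s}}{2kLH_s}\,\big(q_{j,s}(x^t)-p^t\big).$$
> 5. For each open pair, replace $Z_{j,s}$ by $\max\{0,\;Z_{j,s}+\langle q_{j,s}(x^t)-p^t,\hat r^t\rangle\}$. If now $Z_{j,s}\ge H_s$, declare the bet *won* and reset $Z_{j,s}$ to 0.

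If $w>T$ the theorem is immediate, so assume $w\le T$. There are at most $L$ scales, and the largest exceeds $T$. The coefficients in each sum of Step 4 total at most $\frac12$. Since $B_1=0$, it follows that $\pi^t$ is a convex combination of distributions $q_{j,s}(x^t)$ with $(j,s)$ open. By Lemma 2(c),
$$(j,s)\text{ open and }q_{j,s}(x^t)_a>0\quad\Longrightarrow\quad\Delta_a^t\le Qs.\tag{4}$$

We next bound the exploration rates. Given $i$, let $s$ be the largest scale not exceeding $\max\{w,\Delta_i^t\}$. Then $\Delta_i^t<2s$, so $p_s^t$ gives arm $i$ probability at least $1/k$ by Lemma 2(b). Writing $M_i^t$ for the largest deficit of $i$ before round $t$, we obtain
$$\frac1{\pi_i^t}\le\frac{4k}w\max\{w,\Delta_i^t\},\qquad(u_i^t)^2\le\frac wK\max\{w,M_i^t\}.\tag{5}$$
Deficits are at most $2T$ while the algorithm runs. So (5) gives $h_t\le8kT/w\le w$ and $u_i^t\le T/2$. In particular, the largest scale always qualifies in Step 1. On the good event, induction on $t$ shows that no estimate exceeds $2T$, so the algorithm never switches to uniform play.

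We assume the good event for the rest of the section. Define $\sigma_{T+1}$ as in Step 1, and write $\sigma=\sigma_{T+1}$.

**Lemma 7.** *If $\pi_a^t>\pi_b^t$, then $G_a^t>G_b^t$.*

*Proof.* Some open pair has $q_{j,s}(x^t)_a>q_{j,s}(x^t)_b$. Put $z=x_a^t-x_b^t$. Lemma 2(b) gives $z\ge2s$, and (4) gives $\Delta_a^t\le Qs$. Since $s\ge\sigma_t$, Step 1 gives $u_a^t\le s/2$ and $u_b^t\le s/2+z/(2Q)$. Hence $u_a^t+u_b^t<z$. ∎

The next lemma shows that each open distribution earns what it is meant to track. Let $\eta_t=4kQh_t/w$. By (1),
$$\sum_t\eta_t\le\frac{8k^2QT}{w}\le w.\tag{6}$$

**Lemma 8.** *If $(j,s)$ is open in rounds $\tau,\dots,\tau'-1$, then*
$$\Big|\sum_{t=\tau}^{\tau'-1}\langle q_{j,s}(x^t),\hat r^t\rangle-\big(A_j(x^{\tau'})-A_j(x^\tau)\big)\Big|\le2ks.$$
*Moreover, for every scale $s$ and all $\tau<\tau'$,*
$$\Big|\sum_{t=\tau}^{\tau'-1}\langle p_s^t,\hat r^t\rangle-\big(A_1(x^{\tau'})-A_1(x^\tau)\big)\Big|\le4k\max\{s,\sigma\}.$$

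*Proof.* We claim that in each of these rounds the error in Lemma 2(d) is at most $\eta_t$. Let $i=i_t$.

If $\Delta_i^t\le2Qs$, then (5) gives $h_t\le8kQs/w$, so $h_t^2/(2s)\le\eta_t$.

Otherwise, (5) gives $h_t\le\Delta_i^t/2$. After the update, arm $i$ still has deficit greater than $Qs$, and $B_j$ has not increased. By Lemma 2(c), $q_{j,s}(x^{t+1})_i=0$, so the error is zero.

Summing, and using Lemma 2(a) and (6), bounds the first difference by $ks+w\le2ks$. For the second, split the rounds into intervals on which $\max\{s,\sigma_t\}$ is constant and apply the first bound to each. The scales involved are distinct, so their sum is at most $2\max\{s,\sigma\}$. ∎

Define the *profit* of the bet $(j,s)$ as the inner product of its term in Step 4 with $\hat r^t$, summed over all rounds.

**Lemma 9.** *Every bet has profit at least $-w/(kL)$. A bet at scale $s$ that is ever won has profit at least $5ks-w/(kL)$.*

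*Proof.* Let $Z_t$ be the value of $Z_{j,s}$ in Step 4 of round $t$, with $Z_{T+1}=0$. Let $y_t=\langle q_{j,s}(x^t)-p^t,\hat r^t\rangle$ when the pair is open, and let $y_t=0$ otherwise.

By (4), $y_t=0$ unless $\Delta_{i_t}^t\le Qs$. In that case (5) gives $h_t\le4kQs/w$. So in every round $y_t^2\le s\eta_t$, and (6) gives $\sum_ty_t^2\le sw$.

Put $Y_t=\max\{0,Z_t+y_t\}$, so that $2Z_ty_t\ge Y_t^2-Z_t^2-y_t^2$. We have $Z_1=0$ and $Z_{t+1}\le Y_t$. In a winning round, $Y_t\ge H_s$ and $Z_{t+1}=0$. Summing over $t$,
$$2\sum_tZ_ty_t\ \ge\ H_s^2\cdot\mathbb 1[\text{the bet is ever won}]-sw.$$
Dividing by $4kLH_s$ gives the claim. ∎

We can now show that a coarse final scale has always been paid for.

**Lemma 10.** *If $\sigma>w$, then some bet at a scale $s\ge\sigma$ is won.*

*Proof.* Let $t$ be the first time at which $\sigma_t=\sigma$. The scale $\sigma/2$ failed in Step 1 at that time. So for some arm $i$, the radius $u=u_i^t$ satisfies
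$$u>\sigma/4\ge w/2\qquad\text{and}\qquad\Delta_i^t<2Qu.$$
Since $K>4$, (5) forces $M_i^t\ge Ku^2/w\ge Ku/2$.

Set $\theta=8kQu$. Then $M_i^t\ge2^k\theta$. Also $\theta/(4k)=2Qu$ bounds both $\Delta_i^t$ and every step size, since steps are at most $w$. Lemma 6 therefore provides $j$, $\tau$ and $\tau'$. Moving $\tau$ later if necessary, we may assume that $\beta=B_j(x^\tau)$ is the maximum of $B_j$ on $[\tau,\tau']$.

Let $s$ be the smallest scale with $Qs/2\ge\beta$. It exists because $\beta\le2kT$. As $\beta\ge\theta>2kQ\sigma$, we have $s>\sigma$. In particular $s/2$ is a scale, so $\beta>Qs/4$. The pair $(j,s)$ is open in rounds $\tau,\dots,\tau'-1$.

Over these rounds, $A_j-A_1=-B_j/j$ increases by at least $\beta/(4k^2)$. By Lemma 8, the increments of the bet over these rounds sum to at least
$$\frac{\beta}{4k^2}-2ks-4k\sigma\ \ge\ 25k^2Ls-6ks\ \ge\ H_s.$$
While a bet is open and has not been won, $Z_{j,s}$ grows by at least its increment in each round. So the bet is won before time $\tau'$. ∎

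*Proof of Theorem 3.* Fairness follows from Lemmas 1 and 7.

The first two terms of Step 4 form a fixed convex combination of the $p_s^t$, in which each $s>w$ has weight $w/(4s)$. By Lemma 8, they earn at least $A_1(x^{T+1})-4k\sigma-kLw$.

By Lemmas 9 and 10, the bets together earn at least $5k\sigma-w$ if $\sigma>w$, and at least $-w$ if $\sigma=w$. In both cases they earn at least $5k(\sigma-w)-w$.

Finally, the definition of $\sigma_{T+1}$ gives, for every arm $i$,
$$G_i^{T+1}\le x_i^{T+1}+u_i^{T+1}\le A_1(x^{T+1})+\sigma/2.$$
The regret is therefore at most
$$\frac\sigma2+4k\sigma+kLw-5k(\sigma-w)+w\ \le\ 7kLw.$$
Substituting $w=480k^3\sqrt{2^kLT\Lambda}$ completes the proof. ∎

### 5.1 The Minimax Regret

**Corollary 1.** *For all $k\ge2$ and $1/T\le\delta\le1/\sqrt T$, the minimax expected regret of $\delta$-fair algorithms is*
$$\tilde\Theta\left(\min\left\{T,\;kT^{2/3},\;\sqrt{2^kT}\right\}\right),$$
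*where $\tilde\Theta$ hides only powers of $\log T$.*

*Proof.* For the upper bound, use uniform play, FairGini or FairComeback, according to which term is smallest. The second term matters only when $k\le T^{1/3}$, so that $\Lambda=O(\log T)$. The third matters only when $k\le\log_2T$, so that $k^4$ is polylogarithmic. Failure of the good event adds at most $\delta T\le\sqrt T$.

For the lower bound, use the first part of Theorem 2 when $k<\log_2^2T$ and the second part otherwise. ∎

For fixed $k$, our bounds on the coefficient of $\sqrt T$ share the factor $2^{k/2}$ and differ by $k^4$ times logarithmic terms. We have not determined that remaining factor.

## A Missing Proofs for the Upper Bounds

*Proof of Lemma 1.* Fix an arm $i$ and an integer $1\le v\le T/\Lambda$. Let
$$X_\tau=(\hat r_i^\tau-\mu_i^\tau)\,\mathbb 1[\pi_i^\tau\ge1/v].$$
These are martingale differences with $|X_\tau|\le v$ and conditional variance at most $v$.

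Let $\lambda=\sqrt{\Lambda/(vT)}$, which is at most $1/v$. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp(\pm\lambda\sum_{\tau\le t}X_\tau-\lambda^2vt)$ are supermartingales. By Ville's maximal inequality, with probability at least $1-2e^{-\Lambda}$ every partial sum has absolute value at most
$$\lambda vT+\Lambda/\lambda=2\sqrt{vT\Lambda}.$$
A union bound over at most $kT$ pairs $(i,v)$ gives failure probability at most $\delta$.

If $u_i^t\le T$, then $v=\lceil v_i^t\rceil\le2v_i^t$ is in the allowed range, and its indicators all equal 1 before round $t$. Hence $|x_i^t-G_i^t|\le2\sqrt{2v_i^tT\Lambda}\le u_i^t$. ∎

*Proof of Lemma 2.* (a) The maximum of $\langle p,x\rangle$ over $P_j$ is $A_j(x)$, and $0\le\Gamma\le k$.

(b) Move a small mass $\epsilon$ from $a$ to $b$. The result remains in $P_j$, and $|p_a-p_b|$ falls by $2\epsilon$. By convexity, neither $\|p\|_2^2$ nor any sum $|p_a-p_c|+|p_b-p_c|$ increases. Optimality of $q$ therefore gives $\epsilon(x_a-x_b)\ge2\epsilon s$. If $\Delta_a(x)<2s$, it follows that no arm has higher probability than $a$, so $q_a\ge1/k$.

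(c) Fix a set of $j$ top arms. Each has deficit at most $B_j(x)$, so suppose $a$ is not among them. Since $q_a>0$, some top arm $b$ has $q_b<1/j$. Move a small mass $\epsilon$ from $a$ to $b$. The pairwise terms of $\Gamma$ increase by at most $2(k-1)\epsilon$ in total, and the quadratic term by at most $2\epsilon$. Optimality gives $x_b-x_a\le2ks$.

(d) Evaluating the objective for $y$ at $q$ gives the lower bound. By strong concavity, every $p\in P_j$ satisfies
$$\langle p,x\rangle-s\Gamma(p)\le\Phi(x)-\tfrac s2\|p-q\|_2^2.$$
Hence
$$\Phi(y)\le\Phi(x)+hq_i+\max_z\left(hz-\tfrac s2z^2\right)=\Phi(x)+hq_i+\frac{h^2}{2s}.$$
Finally, if the maximizer for $y$ puts no mass on $i$, it has the same objective value at $x$. Then $\Phi(y)\le\Phi(x)$, which forces equality in the lower bound. ∎

## B Missing Proofs for the Lower Bound

In Phase 1, the unobserved rewards of a hidden arm are exchangeable given the history. We may therefore generate the outcomes of its successive pulls in advance, as a uniformly random arrangement of its ones and zeros.

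*Proof of Lemma 3.* Let $N_b$ be the number of pulls of hidden arm $b$ in Phase 1. Let $S_b$ be the number of ones minus the number of zeros that these pulls return. The loss in Phase 1 is at least
$$\sum_b\left(\frac{N_bD}n-\frac{S_b}2\right).$$

The quantity $S_b$ is at most the maximum of a uniformly random $\pm1$ walk of length $n$ that ends at zero. By the reflection principle, this walk reaches a level $1\le z\le n/2$ with probability
$$\binom n{n/2+z}\Big/\binom n{n/2}=\prod_{i=1}^z\left(1-\frac z{n/2+i}\right)\le e^{-z^2/n}.$$
Summing over $z$ gives $\mathbb E[S_b]\le\sqrt n$.

On the event $W$ we have $\sum_bN_b\ge mN/2$. The claim follows from $ND/n\ge U$ and $m\ge\ell$. ∎

*Proof of Lemma 4.* Let $\Pr'$ be the distribution obtained from Definition 2 by giving arm $b$ exactly $n/2+U$ ones in Phase 1, with everything else unchanged.

In the original construction, an arm on the preceding rung leads $b$ by less than $U$ before every round of Phase 4. Under $\Pr'$, arm $b$ therefore has the strictly better record, and $E_b$ implies a violation of fairness. Since $\Pr'$ is a mixture of fixed sequences, $\Pr'[E_b]\le\delta$.

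The event $E_b$ is determined by the first $\lfloor N\rfloor$ outcomes in the arrangement for $b$, together with independent randomness that has the same law under both distributions. Let $V$ be the likelihood ratio of these outcomes under $\Pr$ relative to $\Pr'$.

After $i<\lfloor N\rfloor$ outcomes containing $z$ ones, the next outcome is a one with probability
$$p=\frac{n/2-z}{n-i}\ \text{ under }\Pr,\qquad p'=p+\frac U{n-i}\ \text{ under }{\Pr}'.$$
By (3), $p'\in[\frac14,\frac34]$ and $p'-p\le2U/n$. So each factor of $V$ has the form $1+Y$, where $|Y|\le8U/n$ and $Y$ has conditional mean zero under $\Pr'$. By Hoeffding's lemma,
$$\mathbb E'\big[(1+Y)^4\mid\text{past}\big]\le\mathbb E'\big[e^{4Y}\mid\text{past}\big]\le e^{512U^2/n^2}=e^{1/N}.$$
Thus $\mathbb E'[V^4]\le e$. Hölder's inequality now gives
$$\Pr[E_b]=\mathbb E'\big[V\,\mathbb 1_{E_b}\big]\le e^{1/4}\,\delta^{3/4}\le2\delta^{3/4}.\qquad∎$$
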